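# A Short Convergence Proof for Guided Flow Matching with Optimal Control

Claude

*Autonomous unpublished manuscript*

## Abstract

A pre-trained flow model can be steered toward a reward, without retraining, by adding a control to its sampling ODE. OC-Flow (Wang et al., 2025) computes this control through repeated co-state updates. Its main guarantee says that, on SO(3), each update raises the objective by a fixed fraction of the gain in the Hamiltonian. The original proof compares two state trajectories and two co-state trajectories through a long second-order expansion. We give a proof that differentiates one inner product and completes a square. The idea is to add a scalar multiple of the identity matrix to the co-state, which absorbs the second-order errors as they arise. The proof needs no stability estimate for states or co-states, allows every square-integrable control, and gives explicit constants. The same calculation proves the Euclidean guarantee. An example shows that the accompanying claim of global optimality needs an extra hypothesis, and we supply a sufficient one.

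## 1 Introduction and related work

Flow matching generates data by integrating a learned vector field, either in Euclidean space (Lipman et al., 2023) or on a manifold (Chen & Lipman, 2024). The rotation group is of particular interest because it describes the orientations of residues in a protein. Wang et al. (2025) treat the guidance of such models as an optimal control problem and solve it with OC-Flow. Their principal theoretical result is an ascent inequality on SO(3), their Theorem 5. Its Euclidean counterpart, their Theorem 2, is inherited from the extended method of successive approximations (E-MSA) of Li et al. (2018).

Several routes to such inequalities are known. Penalizing the change of control in the Hamiltonian goes back to Sakawa & Shindo (1980). Wang et al., following Li et al., estimate how both the state and the co-state move when the control changes. Feng & Lu (2026) combine these two stability estimates with a first-variation formula. The shortest argument we know is that of Kerimkulov et al. (2021), which uses one co-state and a separate Grönwall estimate for the state. The three Euclidean results assume that the dynamics are Lipschitz in the state uniformly in the control. On SO(3), the term $x\theta$ with unrestricted $\theta$ violates this assumption.

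Our starting point comes from a different family of algorithms. Konnov & Krotov (1999) design monotone feedback updates using a linear-quadratic auxiliary function with an exponential weight. Reich et al. (2012) develop this method for quantum control, and observe that linear unitary dynamics add nothing to the growth rate of the weight. The auxiliary function below is of this type, and that idea is theirs. We use it only as a proof device for the unchanged OC-Flow update. We combine it with the familiar fact that squared distance between orthogonal matrices is affine in each argument. The contributions are as follows.

1. We give a **short, self-contained proof of the SO(3) theorem**, with explicit constants that do not depend on the initial control.
2. We obtain the **Euclidean theorem** by the same calculation, without invoking the convergence of E-MSA.
3. We separate **stationarity from global optimality** through a counterexample and a sufficient condition.

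Theorems 2 and 5 keep the numbers they have in Wang et al. The entire proof of Theorem 5 consists of Appendices A, B.1, B.3 and B.5.

## 2 Preliminaries on Controlled Flows

**Euclidean space.** On $\mathbb R^d$ we use the usual inner product, norm $|\cdot|$ and gradient. Velocities lie in $E=\mathbb R^d$.

**The rotation group.** On $3\times3$ matrices we use $\langle X,Y\rangle=\operatorname{Tr}(X^\top Y)$, its norm $|\cdot|$, and $[X,Y]=XY-YX$. Velocities lie in $E=\mathfrak{so}(3)$, the skew-symmetric matrices. The gradient $\nabla\psi(x)\in\mathfrak{so}(3)$ of a function on SO(3) is defined by

$$\langle\nabla\psi(x),v\rangle=\tfrac{d}{ds}\psi(xe^{sv})\big|_{s=0},\qquad v\in\mathfrak{so}(3).$$

We need two identities. For skew-symmetric $A$ and any matrices $X,Y$, cyclicity of the trace gives

$$\langle[X,A],Y\rangle+\langle X,[Y,A]\rangle=0.\tag{1}$$

For $x,y\in\mathrm{SO}(3)$ and $z=x^\top y-I$, we have $|z|=|y-x|$. Expanding $|I+z|^2=|I|^2$ gives

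$$\langle I,z\rangle=-\tfrac12|z|^2.\tag{2}$$

**Lipschitz assumption.** Throughout, the reward $\Phi$, the $E$-valued prior model $f_t$, and their derivatives are Lipschitz with constant $L>0$, as in Wang et al. Precisely, $\psi=\Phi$ and every $\psi=\langle m,f_t(\cdot)\rangle$ with $m\in E$, $|m|=1$, are continuously differentiable and satisfy

$$|\psi(y)-\psi(x)|\le L|y-x|,\qquad|\nabla\psi(y)-\nabla\psi(x)|\le L|y-x|.\tag{3}$$

It follows that $|\nabla\psi|\le L$ and $|f_t(y)-f_t(x)|\le L|y-x|$. If the assumption on SO(3) is stated with geodesic distance, or with derivatives in the ambient matrix space, then (3) holds with $2L$ in place of $L$.

So that the ODEs are defined, $f$ is measurable in $t$ and $t\mapsto f_t(x_0)$ is integrable. Solutions are absolutely continuous, and differential relations hold for almost every $t$.

## 3 Ascent Framework for Guided Flow Matching

Fix an initial state $x_0$, a horizon $T$ and a reward weight $\alpha>0$. A *control* is an element $\theta\in L^2([0,T];E)$, and $\|\theta\|$ denotes its $L^2$ norm. It determines a state $x^\theta$ and a co-state $\mu^\theta$, whose equations are given below for each geometry. The objective to be maximized and the Hamiltonian are

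$$J(\theta)=\alpha\Phi(x^\theta_T)-\tfrac12\|\theta\|^2,\qquad H(t,x,\mu,\theta)=\langle\mu,f_t(x)+\theta\rangle-\tfrac12|\theta|^2.$$

For a second control $\phi$, write

$$\Delta_{\phi,\theta}H(t)=H(t,x_t^\theta,\mu_t^\theta,\phi_t)-H(t,x_t^\theta,\mu_t^\theta,\theta_t).$$

Given $\gamma>0$, OC-Flow maximizes the extended Hamiltonian at each time. We denote the resulting Hamiltonian gain by $\epsilon_k$:

$$\theta_t^{k+1}=\operatorname*{arg\,max}_{v\in E}\Big\{H(t,x_t^{\theta^k},\mu_t^{\theta^k},v)-\tfrac\gamma2|v-\theta_t^k|^2\Big\},\qquad\epsilon_k=\int_0^T\Delta_{\theta^{k+1},\theta^k}H(t)\,dt.$$

Both have closed forms.

**Proposition 1.** *In either geometry,*

$$\theta^{k+1}=\frac{\gamma}{1+\gamma}\theta^k+\frac1{1+\gamma}\mu^{\theta^k},\qquad\epsilon_k=\big(\gamma+\tfrac12\big)\|\theta^{k+1}-\theta^k\|^2.\tag{4}$$

An ascent inequality therefore follows once the change in $J$ is shown to equal $\epsilon_k$ up to a fixed multiple of $\|\theta^{k+1}-\theta^k\|^2$.

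### 3.1 Ascent on Euclidean space

Here the state starts at $x_0$, and

$$\dot x_t=f_t(x_t)+\theta_t,\qquad\dot\mu_t=-Df_t(x_t)^\top\mu_t,\qquad\mu_T=\alpha\nabla\Phi(x_T).$$

**Theorem 2.** *Assume (3) and let $C_E=\frac12\alpha Le^{(3L+1)T}$. The co-state in the update (4) equals $\alpha\nabla_{x_t}\Phi(x_T)$, the gradient through the ODE with the control held fixed. For every initial control, every $\gamma>0$ and every $k$, we have $\epsilon_k\ge0$ and*

$$J(\theta^{k+1})-J(\theta^k)\ \ge\ \Big(1-\frac{C_E}{\gamma+1/2}\Big)\epsilon_k\ \ge\ \Big(1-\frac{2C_E}{\gamma}\Big)\epsilon_k.$$

### 3.2 Connection to other convergence proofs

Let $x$ and $y$ be the states of two controls. Kerimkulov et al. differentiate $\langle\mu_t,y_t-x_t\rangle$, collect errors of size $|y_t-x_t|^2$, and then bound these errors by a second argument. We differentiate

$$V_t=\langle\mu_t,y_t-x_t\rangle-\tfrac12c_t|y_t-x_t|^2,$$

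where $c_t$ decreases exponentially. The weight acts as an integrating factor, and its derivative pays for the errors at the same instant. No bound on $|y_t-x_t|$ is ever required.

Table 1 lists the ingredients of each proof. The two Euclidean papers treat more general dynamics than ours, but their proofs use the listed ingredients even for additive controls.

*Table 1: Ingredients in proofs of the ascent inequality.*

| | Co-state bound | State stability | Co-state stability | First-variation formula | Treats SO(3) |
|---|---|---|---|---|---|
| Wang et al. (2025) | used | used | used | – | yes |
| Feng & Lu (2026) | used | used | used | used | no |
| Kerimkulov et al. (2021) | used | used | – | – | no |
| This paper | used | – | – | – | yes |

## 4 Ascent Framework for Guided Flow Matching on SO(3)

### 4.1 The iteration on SO(3)

Write $A_t=f_t(x_t)+\theta_t$, and let $g_t$ be the gradient of $\langle\mu_t,f_t(\cdot)\rangle$ at $x_t$. The state starts at $x_0$, and

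$$\dot x_t=x_tA_t,\qquad\dot\mu_t=[\mu_t,A_t]-g_t,\qquad\mu_T=\alpha\nabla\Phi(x_T).\tag{5}$$

> **Algorithm 1** (OC-Flow on SO(3); Wang et al., 2025). Choose $\theta^0$ and $\gamma$. For $k=0,1,\dots$:
> 1. Integrate the state equation in (5) forward with control $\theta^k$.
> 2. Integrate the co-state equation in (5) backward.
> 3. Form $\theta^{k+1}$ by (4).

After identifying $\mathfrak{so}(3)^*$ with $\mathfrak{so}(3)$, equation (5) is the Pontryagin system in Appendix B.1 of Wang et al. Indeed, their convention gives $\langle-\mathrm{ad}_A^*\mu,v\rangle=\langle\mu,[A,v]\rangle=\langle[\mu,A],v\rangle$. The coordinate formula in their Section 4.3 prints the opposite bracket sign; we follow the Pontryagin system, which is the one their Proposition 3 refers to. We display the factor $\alpha$, which they suppress on SO(3), and we take the sign of the running cost from their extended Hamiltonian.

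### 4.2 Convergence on SO(3)

The central estimate compares the objective with the Hamiltonian.

**Proposition 3.** *Assume (3) and let $C=6\alpha Le^{(10L+2)T}$. For all controls $\theta,\phi$,*

$$\Big|J(\phi)-J(\theta)-\int_0^T\Delta_{\phi,\theta}H(t)\,dt\Big|\le C\|\phi-\theta\|^2.$$

By (2), the analogue of the function in Section 3.2 is a single inner product:

$$V_t=\big\langle\mu_t+c_tI,\ x_t^\top y_t-I\big\rangle.$$

Since $I$ commutes with everything, the two factors are rotated by the same commutator $[\,\cdot\,,A_t]$. By (1), this rotation drops out of $\dot V_t$. That is why $C$ does not depend on the size of the controls.

The next statement identifies the points at which the iteration stops.

**Proposition 4.** *We have $\epsilon_k=0$ if and only if $\theta^k$ satisfies Pontryagin's maximum condition, meaning that $\theta_t^k$ maximizes $H(t,x_t^{\theta^k},\mu_t^{\theta^k},\cdot)$ for almost every $t$. If $C\le\frac12$, such a control is a global maximizer of $J$.*

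Propositions 1 and 3 give the main theorem.

**Theorem 5.** *Assume (3), and let $\theta^0$ be any measurable control with $J(\theta^0)$ finite. Let $\gamma>0$ satisfy $\gamma+\frac12>C$. Then Algorithm 1 satisfies, for every $k$,*

$$D\epsilon_k\le J(\theta^{k+1})-J(\theta^k),\qquad D=1-\frac{C}{\gamma+1/2}>0.$$

*Moreover, $J(\theta^k)$ is nondecreasing and convergent, $\sum_k\epsilon_k\le(\alpha\max\Phi-J(\theta^0))/D$, and $\epsilon_k\to0$.*

Wang et al. print the side conditions $J(\theta^0)<+\infty$ and $\inf J>-\infty$, which come from the minimization setting of Li et al. For maximization they become $J(\theta^0)>-\infty$ and $\sup J<+\infty$. The first says that $\theta^0\in L^2$, and it is needed for the differences in the theorem to be defined. The second is automatic because SO(3) is compact.

## 5 An Example on Global Optimality

Proposition 4 of Wang et al., and the discussion after their Theorem 5, also assert that $\epsilon_k=0$ forces $\theta^k$ to maximize $J$ globally. This assertion is not part of the statement of their Theorem 5, and it is false under (3) alone. Li et al. and Kerimkulov et al. already caution that the maximum condition is only necessary.

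Take $T=1$, $f=0$, $x_0=I$, $\alpha=3$ and $\Phi(x)=-\operatorname{Tr}x$. Then $\nabla\Phi(x)=\frac12(x-x^\top)$, so (3) holds with $L=\sqrt3$. For $\theta^0=0$, the state is constantly $I$ and the co-state is zero. Thus, for every $\gamma$ and $k$,

$$\theta^k=0,\qquad\epsilon_k=0,\qquad J(\theta^k)=-9.$$

Now let $\phi$ be the constant control that rotates through the angle $\pi$ about a fixed axis. Then $\|\phi\|^2=2\pi^2$ and $\operatorname{Tr}x_1^\phi=-1$. Hence $J(\phi)=3-\pi^2>-9$.

## 6 Conclusions and Discussion

The ascent guarantee for OC-Flow follows from one product rule, applied to the co-state shifted by a multiple of the identity. The proof and its constants carry over to $\mathrm{SO}(3)^n$, the case relevant to peptides: use block-diagonal matrices and sum the angle inequality of Appendix A over the blocks. The constants are worst-case bounds, exponential in $LT$, and are not meant for tuning $\gamma$. Like the original theorem, the result concerns continuous time.

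## Appendix A. Background: Taylor's Inequality on SO(3)

**Lemma 6.** *If $\psi$ satisfies (3) on SO(3) and $z=x^\top y-I$, then*

$$|\psi(y)-\psi(x)-\langle\nabla\psi(x),z\rangle|\le3L|z|^2.$$

**Proof.** Write $x^\top y=e^v$ with rotation angle $a\in[0,\pi]$. Then $|v|^2=2a^2$ and $|z|^2=8\sin^2(a/2)\ge8a^2/\pi^2$, so $|v|^2\le3|z|^2$.

The quantity to be bounded is $|h(1)-h(0)|$, where $h(s)=\psi(xe^{sv})-\langle\nabla\psi(x),e^{sv}\rangle$. Since $|e^{sv}-I|\le s|v|$,

$$|h'(s)|=\big|\langle\nabla\psi(xe^{sv})-\nabla\psi(x),v\rangle-\langle\nabla\psi(x),(e^{sv}-I)v\rangle\big|\le2Ls|v|^2.$$

Integrating over $[0,1]$ proves the claim. ∎

## Appendix B. Proofs

### B.1 Proof for Proposition 1

Abbreviate $\theta=\theta^k$ and $\mu=\mu^{\theta^k}$. The function being maximized is a strictly concave quadratic in $v$, with gradient $\mu_t-v-\gamma(v-\theta_t)$. Setting this to zero gives the update. The co-state is continuous, so the new control is again in $L^2$.

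For any control $\phi=\theta+u$, expanding the square gives

$$\Delta_{\phi,\theta}H=\langle\mu-\theta,u\rangle-\tfrac12|u|^2.\tag{6}$$

For $\phi=\theta^{k+1}$ we have $\mu-\theta=(1+\gamma)u$, so (6) equals $(\gamma+\frac12)|u|^2$. ∎

### B.2 Proof for Theorem 2

Let $x=x^\theta$, $y=x^\phi$, $\mu=\mu^\theta$, $u=\phi-\theta$ and $z=y-x$. Put

$$c_t=\alpha Le^{(3L+1)(T-t)},\qquad V=\langle\mu,z\rangle-\tfrac12c|z|^2.$$

From $|\dot\mu|\le L|\mu|$ we get $|\mu_t|\le\alpha Le^{L(T-t)}\le c_t$. The product rule and the Euclidean Taylor inequality give

$$\begin{aligned}
\dot V&=\langle\mu,u\rangle+\langle\mu,f(y)-f(x)-Df(x)z\rangle-c\langle z,f(y)-f(x)+u\rangle-\tfrac12\dot c|z|^2\\
&\ge\langle\mu,u\rangle-\tfrac12Lc|z|^2-c|z|(L|z|+|u|)+\tfrac12(3L+1)c|z|^2\\
&=\langle\mu,u\rangle+\tfrac12c(|z|-|u|)^2-\tfrac12c|u|^2.
\end{aligned}$$

We have $V_0=0$, and Taylor's inequality gives $V_T\le\alpha\Phi(y_T)-\alpha\Phi(x_T)$. Integrate, use $c_t\le2C_E$, and add the difference of running costs:

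$$J(\phi)-J(\theta)\ge\int_0^T\Delta_{\phi,\theta}H\,dt-C_E\|u\|^2.$$

The stated inequalities now follow from (4).

To identify the co-state, take $u=0$ and restart $y$ at time $t$ from $x_t+w$. The same calculation gives $\dot V\ge0$ on $[t,T]$. Applying it to both $\Phi$ and $-\Phi$ yields

$$|\alpha\Phi(y_T)-\alpha\Phi(x_T)-\langle\mu_t,w\rangle|\le\tfrac12c_t|w|^2.$$

Hence $\mu_t=\alpha\nabla_{x_t}\Phi(x_T)$. ∎

### B.3 Proof for Proposition 3

Let $x,\mu,A,g$ be as in (5) for the control $\theta$, and let $y=x^\phi$. Set

$$u=\phi-\theta,\qquad z=x^\top y-I,\qquad\delta=f(y)-f(x)+u,\qquad c_t=6\alpha Le^{(10L+2)(T-t)}.$$

By (1), $\frac d{dt}|\mu|^2=-2\langle\mu,g\rangle\ge-2L|\mu|^2$. Thus $e^{2Lt}|\mu_t|^2$ is nondecreasing, and $|\mu_t|\le\alpha Le^{L(T-t)}\le c_t$.

Put $M=\mu+cI$ and $V=\langle M,z\rangle$. From (5) and $\dot y=y(A+\delta)$,

$$\dot z=[z,A]+\delta+z\delta,\qquad\dot M=[M,A]-g+\dot cI.$$

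In the product rule for $V$, the commutators cancel by (1). Using (2) and $\langle I,\delta\rangle=0$, we are left with

$$\dot V=\langle\mu,u\rangle+\Big(\langle\mu,f(y)-f(x)\rangle-\langle g,z\rangle\Big)+\langle M,z\delta\rangle-\tfrac12\dot c|z|^2.$$

The term in parentheses is the Taylor remainder of $\langle\mu,f(\cdot)\rangle$. By Lemma 6 it is at least $-3L|\mu||z|^2\ge-3Lc|z|^2$. The next term is $\langle\mu,z\delta\rangle+c\operatorname{Tr}(z\delta)\ge-2c|z||\delta|$, and $|\delta|\le L|z|+|u|$. Therefore

$$\begin{aligned}
\dot V&\ge\langle\mu,u\rangle-3Lc|z|^2-2c|z|(L|z|+|u|)+(5L+1)c|z|^2\\
&=\langle\mu,u\rangle+c(|z|-|u|)^2-c|u|^2\\
&\ge\langle\mu,u\rangle-C|u|^2.
\end{aligned}$$

Now $V_0=0$, and $V_T=\alpha\langle\nabla\Phi(x_T),z_T\rangle-3\alpha L|z_T|^2$ by (2). Lemma 6 for $\Phi$ then gives

$$\alpha\Phi(y_T)-\alpha\Phi(x_T)\ \ge\ V_T\ \ge\ \int_0^T\langle\mu,u\rangle\,dt-C\|u\|^2.\tag{7}$$

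Adding $\frac12\|\theta\|^2-\frac12\|\phi\|^2$ to both sides gives

$$J(\phi)-J(\theta)\ge\int_0^T\Delta_{\phi,\theta}H\,dt-C\|u\|^2.$$

The co-state equation is linear in $\mu$, so replacing $\Phi$ by $-\Phi$ replaces $\mu$ by $-\mu$. Inequality (7) for $-\Phi$ gives the matching upper bound. ∎

### B.4 Proof for Proposition 4

By (4), $\epsilon_k=0$ exactly when $\theta^k=\mu^{\theta^k}$ almost everywhere. This is the maximum condition, because $H(t,x,\mu,\cdot)$ has the unique maximizer $\mu$. In that case (6) and Proposition 3 give, for every control $\phi$,

$$J(\phi)-J(\theta^k)\le\big(C-\tfrac12\big)\|\phi-\theta^k\|^2.$$

The right side is nonpositive when $C\le\frac12$. ∎

### B.5 Proof for Theorem 5

By Propositions 3 and 1,

$$J(\theta^{k+1})-J(\theta^k)\ge\epsilon_k-C\|\theta^{k+1}-\theta^k\|^2=\Big(1-\frac C{\gamma+1/2}\Big)\epsilon_k=D\epsilon_k\ge0.$$

Since $J\le\alpha\max\Phi$, the values $J(\theta^k)$ converge. Summing over $k$ gives $D\sum_k\epsilon_k\le\alpha\max\Phi-J(\theta^0)$, and hence $\epsilon_k\to0$. ∎
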